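\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Prop.}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Def.}

\def\M{\mathbf{M}}\def\X{\mathbf{X}}\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}
\def\U{\mathbf{U}}\def\V{\mathbf{V}}\def\W{\mathbf{W}}\def\N{\mathbf{N}}
\def\mH{\mathbf{H}}\def\mF{\mathbf{F}}\def\mD{\mathbf{D}}\def\mR{\mathbf{R}}
\def\mJ{\mathbf{J}}\def\mI{\mathbf{I}}\def\mO{\mathbf{O}}\def\mK{\mathbf{K}}
\def\mE{\mathbf{E}}\def\mA{\mathbf{A}}\def\mB{\mathbf{B}}
\def\mXi{\bm{\Xi}}\def\mGa{\bm{\Gamma}}\def\mDe{\bm{\Delta}}
\def\Mc{\mathbf{M}^{\mathrm{c}}}
\def\PU{\mathbf{P}_U}\def\PV{\mathbf{P}_V}\def\QU{\mathbf{Q}_U}\def\QV{\mathbf{Q}_V}
\def\Proj{\mathcal{P}}\def\PT{\mathcal{P}_T}\def\PTT{\mathcal{P}_{T^\perp}}
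\def\cS{\mathcal{S}}\def\cB{\mathcal{B}}\def\cG{\mathcal{G}}\def\cN{\mathcal{N}}
\def\E{\mathbb{E}}\def\tE{\widetilde{\mathbb{E}}}\def\Prob{\mathbb{P}}\def\R{\mathbb{R}}
\def\F{\mathrm{F}}\def\op{\mathrm{op}}\def\trn{\mathrm{tr}}\def\Gr{\mathrm{G}}
\def\nuB{\nu_{\mathcal{B}}}\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Clip}{Clip}
\DeclareMathOperator{\MP}{MP}
\DeclareMathOperator{\Refine}{Refine}

\title{Clipped Matrix Completion up to One Half:\\ Exact Recovery at the Optimal Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact recovery of a fixed low-rank matrix from a random sample of its entries, when every value above a threshold is recorded as the threshold.
Teshima, Xu, Sato, and Sugiyama proved that trace-norm minimization succeeds if four measures of information loss are small.
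We show that one of their four conditions, $\nuB<1/2$, is enough for recovery.
Under it, polynomially many semidefinite programs recover an $N\times N$ matrix of rank $r$ and coherence $\mu_0$ exactly from $O((1/2-\nuB)^{-2}\mu_0 rN\log N)$ entries.
This removes a logarithmic factor and the joint coherence from their sample size, and it raises the share of energy that may be clipped from $O(1/r)$ to any constant below one half.
For a fixed margin, the sample size has the order that is optimal without clipping, and it does not involve the condition number.
We also prove that the constant $1/2$ cannot be increased for any estimator, and that trace-norm minimization can fail for arbitrarily small $\nuB$.
\end{abstract}

\section{Introduction}
An instrument with a ceiling erases the largest values of the quantity that it measures.
Which values are erased is decided by the data, so further sampling does not bring them back.
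In this paper, we determine how much of a low-rank matrix can be lost in this way before exact recovery breaks down, and how many observations are needed up to that point.

\subsection{The problem: clipped matrix completion (CMC)}
Let $\M\in\R^{n_1\times n_2}$ be a fixed matrix of rank $r\ge1$ and let $C\in\R$ be a known threshold.
Put $\Mc:=\Clip(\M)$, where $\Clip(x):=\min\{x,C\}$ acts on each entry.
Each index belongs to a set $\Omega$ independently with probability $p$.
\emph{Clipped matrix completion}, introduced by \citet{Teshima}, asks for $\M$ given the entries of $\Mc$ on $\Omega$.

Write $\cB:=\{(i,j):M_{ij}<C\}$, and let $\cS$ be its complement, the set of clipped indices.
\citet{Teshima} analyzed the trace-norm minimization
\begin{equation}\label{eq:tr}
\min_{\X}\|\X\|_\trn\quad\text{s.t.}\quad X_{ij}=M^{\mathrm c}_{ij}\ \text{ on }\Omega\cap\cB,\qquad X_{ij}\ge C\ \text{ on }\Omega\cap\cS.
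\end{equation}
Their Theorem~1 assumes bounds on four measures of information loss,
\begin{equation}\label{eq:four}
\rho_\F<\tfrac12,\qquad \rho_\op<\tfrac14,\qquad \rho_\infty<\tfrac12,\qquad \nuB<\tfrac12 .
\end{equation}
It concludes that Eq.~\eqref{eq:tr} returns $\M$ with high probability once $p$ is at least of order
\begin{equation}\label{eq:oldrate}
c_\rho\max(\mu_1^2,\mu_0)\,r\,\frac{\log^2(n_1+n_2)}{\min(n_1,n_2)}.
\end{equation}
Here $\mu_0$ and $\mu_1$ are the coherence and the joint coherence, and $c_\rho\ge 8(1/2-\nuB)^{-2}$ depends on all four margins in Eq.~\eqref{eq:four}.

\paragraph{Limitations of the known guarantees.}
\begin{enumerate}
\item The admissible amount of clipping vanishes as the rank grows. The condition on $\rho_\op$ alone forces $\nuB<1/(4r\mu_1^2)$ (Prop.~\ref{prop:compare}).
\item The rate in Eq.~\eqref{eq:oldrate} has a second logarithm and the factor $\mu_1^2$, which equals $\mu_0^2r$ for a positive semidefinite matrix. Without clipping, both are now known to be unnecessary \citep{HaririA,Yan}. Those results require every entry to be observable.
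\end{enumerate}

\subsection{Our contribution and approach}
\paragraph{1) One condition suffices, at the optimal sampling rate (Theorem~\ref{thm:main}).}
We prove exact recovery under $\nuB<1/2$, and in fact under a weaker condition on single rows and columns, for $p$ of order $(1/2-\nuB)^{-2}\mu_0r\log(n_1+n_2)/\min(n_1,n_2)$.

\paragraph{2) The constant is sharp, and a new estimator is needed (Theorems~\ref{thm:half} and~\ref{thm:trace}).}
Just above $\nuB=1/2$, two different matrices can have the same clipped version.
Moreover, no constant bound on $\nuB$ makes Eq.~\eqref{eq:tr} succeed.

\paragraph{3) We construct the estimator from semidefinite programs (Section~\ref{sec:alg}).}
The condition on clipping becomes a convex constraint on second moments.
A recursion over subsets of sample batches lets every step use at least half of the batches while retaining the independence of sample splitting.
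A trace-norm minimization with a linear tilt then makes the estimate exact.

\subsection{Additional notation}
Put $n:=n_1+n_2$ and $[k]:=\{1,\dots,k\}$.
Let $\M=\U\bm\Sigma\V^\top$ be a skinny singular value decomposition (SVD), and let $\bm u_i,\bm v_j\in\R^r$ be the rows of $\U,\V$, written as column vectors.
Put $\PU:=\U\U^\top$ and $\QU:=\mI-\PU$, and likewise $\PV,\QV$.
The standard bases of $\R^{n_1}$ and $\R^{n_2}$ are $\{\bm e_i\}$ and $\{\bm f_j\}$.
The symbols $\odot$, $\mJ$, and $\mO$ denote the entrywise product, the all-one matrix, and the zero matrix.
For a set $\mathcal A$ of indices, $\Proj_{\mathcal A}$ sets the entries outside $\mathcal A$ to zero.
The trace, operator, Frobenius, and entrywise maximum norms are $\|\cdot\|_\trn$, $\|\cdot\|_\op$, $\|\cdot\|_\F$, and $\|\cdot\|_\infty$.

\section{Feasibility of CMC up to one half}

\subsection{Definitions and intuition}
\begin{definition}[Coherence and the information subspace; \citealp{CandesRecht}]
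Let
\[
\mu_0:=\max\Bigl\{\frac{n_1}{r}\max_i\|\bm u_i\|^2,\ \frac{n_2}{r}\max_j\|\bm v_j\|^2\Bigr\},\qquad
\mu_1:=\sqrt{\frac{n_1n_2}{r}}\,\|\U\V^\top\|_\infty ,
\]
and $T:=\{\Z:\QU\Z\QV=\mO\}$, so that $\PTT\Z=\QU\Z\QV$.
A \emph{leverage bound} is a number $\mu$ with $\|\bm u_i\|^2\le\mu$ and $\|\bm v_j\|^2\le\mu$ for all $i,j$.
\end{definition}
One can always take $\mu=\mu_0r/\min(n_1,n_2)$. We recall the two measures in Eq.~\eqref{eq:four} that we need for comparison.

\begin{definition}[Information loss; \citealp{Teshima}]
Let
\[
\nuB:=\|\PT\Proj_\cB\PT-\PT\|_\op=\max_{\Z\in T\setminus\{\mO\}}\frac{\|\Proj_\cS\Z\|_\F^2}{\|\Z\|_\F^2},\qquad
\rho_\op:=\sqrt r\mu_1\sup_{\Z\in T\setminus\{\mO\}}\frac{\|\Proj^*(\Z)-\Z\|_\op}{\|\Z\|_\op},
\]
where $(\Proj^*(\Z))_{ij}$ is $Z_{ij}$, $\max\{Z_{ij},0\}$, or $0$ according as $M_{ij}<C$, $M_{ij}=C$, or $M_{ij}>C$.
\end{definition}
Our theorem uses a smaller quantity, which looks at one row or column at a time.

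\begin{definition}[Clipped energy]
\[
\theta:=\max\Bigl\{\max_j\Bigl\|\sum_{i:(i,j)\in\cS}\bm u_i\bm u_i^\top\Bigr\|_\op,\ \max_i\Bigl\|\sum_{j:(i,j)\in\cS}\bm v_j\bm v_j^\top\Bigr\|_\op\Bigr\}.
\]
\end{definition}
Thus $\theta$ is the largest share of its squared norm that a vector of the column space can place on the clipped positions of one column, or a vector of the row space on those of one row.
When $\theta<1$, the number $1-\theta$ is the relative condition number of the pattern $\cB$ in the sense of \citet{LiuDet}.

\begin{property}\label{prop:compare}
We have $\theta\le\nuB\le2\theta$. If $\rho_\op<1/4$, then $\theta<1/(8r\mu_1^2)\le1/(8r)$.
\end{property}
Unlike the bound on $\rho_\op$, a constant bound on $\theta$ does not penalize the rank.
For instance, when $C=0$, a Kronecker product with an entrywise positive matrix multiplies the rank by the rank of that matrix, but it changes neither $\theta$ nor the fraction of clipped entries.

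\subsection{The theorem}
\begin{theorem}[Exact recovery up to one half]\label{thm:main}
Assume $\gamma:=1/2-\theta>0$. Let $\mu$ be a leverage bound, $\beta\ge1$, and $L:=\lceil(\beta+8)\log_2n\rceil$. If
\begin{equation}\label{eq:rate}
p\ge\min\Bigl\{1,\ \frac{22000\,\mu L}{\gamma^2}\Bigr\},
\end{equation}
then Algorithm~\ref{alg:main}, given $C,p,\mu,L$ and the observations, returns $\M$ with probability at least $1-n^{-\beta}$.
It solves $n^{O(\beta)}$ semidefinite programs, each of size polynomial in $n$.

In particular, with $\mu=\mu_0r/\min(n_1,n_2)$ and a universal constant $c$, the conclusion holds whenever
\[
\nuB<\frac12\qquad\text{and}\qquad p\ge\min\Bigl\{1,\ \frac{c\beta}{(1/2-\nuB)^2}\cdot\frac{\mu_0r\log(n_1+n_2)}{\min(n_1,n_2)}\Bigr\}.
\]
\end{theorem}
The probability is over $\Omega$ and the random choices of the algorithm.
Neither $r$ nor $\theta$ is an input, and the singular values of $\M$ appear in no bound.
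Exact SVDs and exact solutions of semidefinite programs are treated as primitives; we make no claim about bit complexity.
Appendix~\ref{app:main} contains the proofs of Prop.~\ref{prop:compare} and Theorem~\ref{thm:main}.

The proof uses two facts about clipping: the set $\cS$ is fixed before sampling, and an observation shows whether its index lies in $\cS$.
Hence the theorem also covers floor effects and thresholds that vary between entries.

\subsection{Sharpness}
For a fixed margin $\gamma$, the order of Eq.~\eqref{eq:rate} is optimal.
Indeed, let $r\le N/4$, $1\le\mu_0\le N/r$, and $p\le\min\{1/2,\mu_0r\log N/(16N)\}$.
Then every estimator fails with probability at least $(1-e^{-\sqrt N/2})/2$ on some unclipped $N\times N$ matrix of rank $r$ and coherence at most $\mu_0$; see \citet[Theorem~D.1]{HaririA}, which follows \citet{CandesTao}.
The hard instances there have operator norm one, so they have $\nuB=0$ when $C>1$.
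The constant $1/2$ is optimal as well.

\begin{theorem}[No estimator passes one half]\label{thm:half}
For every $C\in\R$ and $\epsilon>0$ there is an $r$ with the following property.
For arbitrarily large $N$, there are distinct $\M,\M'\in\R^{N\times N}$, both with rank $r$, $\mu_0=1$, and $\nuB\le1/2+\epsilon$, such that $\Clip(\M)=\Clip(\M')$.
\end{theorem}

The last result explains why Theorem~\ref{thm:main} is not a statement about Eq.~\eqref{eq:tr}.

\begin{theorem}[Failure of trace-norm minimization]\label{thm:trace}
For every $C\in\R$ and $\epsilon>0$ there is an $r$ with the following property.
For arbitrarily large $N$, there is $\M\in\R^{N\times N}$ with rank $r$, $\mu_0=1$, and $\nuB\le\epsilon$ that is not a minimizer of Eq.~\eqref{eq:tr} for any $\Omega$.
\end{theorem}
With $\epsilon=1/4$, Theorem~\ref{thm:main} recovers these matrices from $O(rN\log N)$ entries, whereas Eq.~\eqref{eq:tr} fails with all $N^2$ entries.
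Theorems~\ref{thm:half} and~\ref{thm:trace} are proved in Appendix~\ref{app:lower}.

\section{The algorithm}\label{sec:alg}

\paragraph{The general idea.}
Suppose first that $p=1$. Let $\X$ agree with $\M$ on $\cB$, and suppose that no vector in the row space of $\X$ has more than half of its energy on the clipped positions of a row.
The difference $\mH=\X-\M$ is supported on $\cS$, and it splits orthogonally as $\PU\mH+\QU\X$.
The columns of the first part lie in the column space of $\M$, and the rows of the second lie in the row space of $\X$. Therefore
\[
\|\mH\|_\F=\|\Proj_\cS\mH\|_\F\le\sqrt\theta\,\|\PU\mH\|_\F+\sqrt{1/2}\,\|\QU\X\|_\F\le\sqrt{\theta+1/2}\,\|\mH\|_\F,
\]
and $\mH=\mO$ if $\theta<1/2$.
The condition on $\X$ is not convex, but it is linear in the second moments of $\X$.
We therefore optimize over distributions of $\X$, and we add variables that control the sampling error when $p<1$.

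\paragraph{The moment program.}
The inputs are a matrix $\W$ of nonnegative weights supported on $\Omega$, and a matrix $\mF\in\R^{n_1\times n_2}$. Put
\[
\cN(\X):=(\W-\mJ)\odot\X-\mF,\qquad \mDe_i:=\sum_{j:(i,j)\in\cS}W_{ij}\bm f_j\bm f_j^\top .
\]
Both are computable from the observations.
The variables are the law of a square-integrable random pair $(\X,\N_1)$ of $n_1\times n_2$ matrices, diagonal matrices $\mD_1,\mD_2$, and symmetric matrices $\mR_1,\mR_2$.
We write $\tE$ for the expectation under this law, and $\N_2:=\cN(\X)-\N_1$. The program minimizes
\[
t:=\mu\tr\mD_1+\mu\tr\mD_2+\tr\mR_1+\tr\mR_2
\]
subject to the following constraints, for all $i$ and $j$:
\begin{subequations}\label{eq:mp}
\begin{gather}
\tE(X_{ij}-M^{\mathrm c}_{ij})^2=0\quad\text{if }W_{ij}>0\text{ and }(i,j)\in\cB,\label{eq:fit}\\
\tE[\X\mDe_i\X^\top]\preceq\tfrac12\tE[\X\X^\top],\label{eq:half}\\
\tE[\X\bm f_j\bm f_j^\top\X^\top]\preceq\mu\tE[\X\X^\top],\qquad \tE[\X^\top\bm e_i\bm e_i^\top\X]\preceq\mu\tE[\X^\top\X],\label{eq:inc}\\
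\tE[\N_1^\top\N_1]\preceq\mD_1,\qquad\tE[\N_2\N_2^\top]\preceq\mD_2,\label{eq:diag}\\
\begin{pmatrix}\tE[\X^\top\X]&\tE[\X^\top\N_1]\\ \tE[\N_1^\top\X]&\mR_1\end{pmatrix}\succeq\mO,\qquad
\begin{pmatrix}\tE[\X\X^\top]&\tE[\X\N_2^\top]\\ \tE[\N_2\X^\top]&\mR_2\end{pmatrix}\succeq\mO.\label{eq:block}
\end{gather}
\end{subequations}
The law enters linearly, through the second-moment matrix of the vector $(1,\X,\N_1)$.
Every positive semidefinite matrix with first diagonal entry $1$ is such a matrix for some Gaussian law.
So this is a semidefinite program of polynomial size.
Its output $\MP(\W,\mF)$ is the mean $\tE\X$ at an optimal solution.
Among several optimal means we take the one of least Frobenius norm, and if there is none we output $\mO$.

\paragraph{Recursion over subsets of batches.}
Let $p<1$ and $q:=1-(1-p)^{1/(2L)}$.
For each index in $\Omega$, draw $2L$ independent Bernoulli$(q)$ bits conditioned on not all being zero, and put the index in $\Omega_l$ if its $l$-th bit is one.
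Then $\Omega_1,\dots,\Omega_{2L}$ are independent Bernoulli$(q)$ samples with union $\Omega$.
Let $\mXi_l$ have entries $q^{-1}\one\{(i,j)\in\Omega_l\}-1$.

Given a starting matrix $\X^0$, set $\X_A:=\X^0$ for all $A\subset[2L]$ with $|A|=L$. For $|A|>L$, in order of increasing size, set
\begin{equation}\label{eq:rec}
\W_A:=\mJ+\frac1{|A|}\sum_{l\in A}\mXi_l,\qquad
\mF_A:=\frac1{|A|}\sum_{l\in A}\mXi_l\odot\X_{A\setminus\{l\}},\qquad
\X_A:=\MP(\W_A,\mF_A).
\end{equation}
Define $\Refine(\X^0):=\X_{[2L]}$. This takes at most $4^L=n^{O(\beta)}$ programs.
A single batch is too small to ensure that $\M$ satisfies Eq.~\eqref{eq:half}, but each $\W_A$ averages more than $L$ batches.
At the same time, each $\mXi_l$ is paired with an estimate that is independent of it.

\paragraph{Tilted trace-norm minimization.}
For a matrix $\Y$ with skinny SVD $\tilde\U\tilde{\bm\Sigma}\tilde\V^\top$, let $\sgn\Y:=\tilde\U\tilde\V^\top$, with $\sgn\mO:=\mO$.
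Let $\Y_{>s}$ be the part of the SVD with singular values above $s$, and $\Y_{\le s}:=\Y-\Y_{>s}$.
For $x>0$, let $\lceil x\rceil_2$ be the least number $2^k\ge x$ with $k\in\mathbb Z$.

Algorithm~\ref{alg:main} maintains an estimate $\X$ and an error bound $\delta$.
The tilted program crosses wide gaps in the spectrum of $\M$ in one round, and it produces the exact answer at the end.
At the remaining scales we call $\Refine$, always on the same batches; the Gaussian noise is what justifies this reuse.
The algorithm reports failure if a step is undefined or the loop runs out.

\begin{algorithm}[t]
\caption{Exact clipped matrix completion}\label{alg:main}
\begin{algorithmic}[1]
\STATE If $p=1$, return $\MP(\mJ,\mO)$. Otherwise draw the batches $\Omega_1,\dots,\Omega_{2L}$.
\STATE $\X\gets\mO$ and $\delta\gets\lceil n\|\Proj_{\Omega\cap\cB}\Mc\|_\F\rceil_2$.
\FOR{at most $9n^2$ rounds}
\STATE Let $\Y$ minimize $\|\Y\|_\trn-\langle\sgn(\X_{>2\delta}),\Y\rangle$ s.t.\ $\Proj_{\Omega\cap\cB}(\Y-\Mc)=\mO$ and $\|\Y-\X\|_\F\le\delta$.
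\STATE $\tau\gets2n\|\Y_{\le4n\delta}\|_\F$. If $\tau=0$, return $\Y$.
\IF{$\tau\le\delta/2$}
\STATE $(\X,\delta)\gets(\Y,\lceil\tau\rceil_2)$.
\ELSE
\STATE Draw a new matrix $\mGa$ of independent standard Gaussian entries.
\STATE $(\X,\delta)\gets(\Refine(\X+\delta\mGa),\ \delta/2)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Related work}

\subsection{Matrix completion}
\paragraph{Theory.}
For unclipped $N\times N$ matrices, the work of \citet{CandesRecht}, \citet{CandesTao}, and \citet{Gross} led to the sample sizes $O(\mu_0rN\log^2N)$ of \citet{Chen} and $O(\mu_0rN\log N\log(2\mu_0r))$ of \citet{DingChen}.
The optimal order was reached by \citet{HaririA} and \citet{Yan} for trace-norm minimization, and by \citet{HaririB} for a nonconvex method.
Thus the rate in Theorem~\ref{thm:main} is not new when $\cS=\emptyset$. What is new is that it persists for every fixed $\theta<1/2$.
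Our upper bound does not use these results.

\paragraph{Problem setting.}
\citet{CJSC} and \citet{CGJ} combine random sampling with a deterministic set of bad entries.
They handle errors at unknown positions, but the deterministic set may occupy only a fraction $O(1/(\mu_0r))$ of each row and column.
\citet{LiuDet} study deterministic patterns without further sampling.
Their Theorem~4.2 (arXiv version) states that trace-norm minimization is exact when the relative condition number exceeds $3/4$.
The matrices of Theorem~\ref{thm:trace}, observed on $\cB$, are counterexamples to that statement.

\paragraph{Methodology.}
Several of our tools are borrowed.
Turning an identifiability proof into a moment relaxation is the sum-of-squares method \citep{RSS}; \citet{Cosse} used a moment relaxation for rank-one completion.
Grothendieck-type inequalities were used to avoid logarithms in sparse sampling by \citet{Srebro} and \citet{GV}.
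Independent batches come from the golfing scheme \citep{Gross}.
Pairing a batch with an estimate computed without it is cross-fitting (see \citealp{Abadie}, for matrix completion), and dynamic programming over subsets of logarithmically many labels is familiar from color-coding \citep{AYZ}.
Adding noise in order to reuse data comes from adaptive data analysis \citep{Dwork}.
Linear corrections of the trace-norm were studied by \citet{Miao}, and \citet{Hardt} treated spectral gaps in stages.
We have not seen the program in Eq.~\eqref{eq:mp} or the recursion in Eq.~\eqref{eq:rec} elsewhere.

\subsection{Ceiling effects}
The closest work is \citet{Teshima}, from which we take the problem and the quantity $\nuB$.
Clipping at zero is, up to sign, the ReLU sampling of \citet{LiuReLU}.
They prove uniqueness and local strong convexity for positive semidefinite matrices, under structural assumptions and with all nonnegative entries observed.

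\section{Conclusion}
Of the four conditions in Eq.~\eqref{eq:four}, only $\nuB<1/2$ is needed for exact recovery, and its constant is the best possible.
At any fixed distance below this boundary, clipping costs only a constant factor in the number of observations.
Our estimator solves a number of programs that is a polynomial of high degree, so it is not a practical method.
Finding a fast algorithm with the same guarantee, and determining the optimal dependence on $\gamma$, remain open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminary}
\begin{proof}[Proof of Prop.~\ref{prop:compare}]
After transposing if necessary, there are a column $j$ and a unit vector $\bm x$ in the column space with $\sum_{i:(i,j)\in\cS}x_i^2=\theta$.
Since $\Z_0:=\bm x\bm f_j^\top\in T$, we get $\nuB\ge\theta$.
For $\Z\in T$, the rows of $\QU\Z$ lie in the row space of $\M$. Hence
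\[
\|\Proj_\cS\Z\|_\F\le\sqrt\theta\,(\|\PU\Z\|_\F+\|\QU\Z\|_\F)\le\sqrt{2\theta}\,\|\Z\|_\F .
\]
Finally, the matrices $\Proj^*(\pm\Z_0)\mp\Z_0$ are supported on one column, and their squared norms add up to at least $\theta$.
So $\rho_\op^2\ge r\mu_1^2\theta/2$. We have $\mu_1\ge1$ because $\|\U\V^\top\|_\F^2=r$.
\end{proof}

We measure sampling errors in the following norms.
\begin{definition}[Noise norms]
For a matrix $\N$, let
\[
\|\N\|_\Gr^2:=\max\{\tr(\N^\top\N\mK):\mK\succeq\mO,\ K_{jj}\le1\ \forall j\}=\min\{\tr\mD:\mD\succeq\N^\top\N,\ \mD\text{ diagonal}\}.
\]
For $\N\in\R^{n_1\times n_2}$, let
\[
\|\N\|_\star^2:=\min_{\N_1+\N_2=\N}\bigl\{\mu\|\N_1\|_\Gr^2+\mu\|\N_2^\top\|_\Gr^2+\|\PU\N_1\|_\F^2+\|\N_2\PV\|_\F^2\bigr\}.
\]
\end{definition}
The two expressions for $\|\cdot\|_\Gr$ agree by semidefinite duality, as both programs are strictly feasible.
The first shows that $\|\cdot\|_\Gr$ is a norm. Then $\|\cdot\|_\star$ is a quotient of a norm on pairs, and so is a norm.

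\subsection{Main lemma}
\begin{definition}[Balanced weights]
A nonnegative matrix $\W$ is \emph{balanced} if, for all $j$ and all $i$ respectively,
\[
\sum_{i:(i,j)\in\cS}W_{ij}\bm u_i\bm u_i^\top\preceq\frac{1-\gamma}2\mI,\qquad
\sum_{j:(i,j)\in\cS}W_{ij}\bm v_j\bm v_j^\top\preceq\frac{1-\gamma}2\mI .
\]
\end{definition}

\begin{lemma}[Main lemma]\label{lem:main}
If $\W$ is balanced, then for every $\mF$,
\[
\|\MP(\W,\mF)-\M\|_\F^2\le\frac{32}{\gamma^2}\|\cN(\M)\|_\star^2 .
\]
\end{lemma}
\begin{proof}
Let $\cN(\M)=\N_1^*+\N_2^*$ attain the minimum that defines $t^*:=\|\cN(\M)\|_\star^2$.

\paragraph{(The truth is feasible with value $t^*$).}
Take the point mass at $(\M,\N_1^*)$.
Eq.~\eqref{eq:fit} is clear, Eq.~\eqref{eq:half} follows from $\V^\top\mDe_i\V\preceq\mI/2$, and Eq.~\eqref{eq:inc} follows from the leverage bound.
Choose $\mD_1,\mD_2$ that attain $\|\N_1^*\|_\Gr^2$ and $\|\N_2^{*\top}\|_\Gr^2$.
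Put $\mR_1=\N_1^{*\top}\PU\N_1^*$ and $\mR_2=\N_2^*\PV\N_2^{*\top}$.
The matrices in Eq.~\eqref{eq:block} are then the Gram matrices of the columns of $(\M,\ \PU\N_1^*)$ and of $(\M^\top,\ \PV\N_2^{*\top})$. The objective equals $t^*$.

\medskip
Now take any feasible point, with value $t$, and put $\mH:=\X-\M$.
Let $h^2,a^2,b^2,a'^2,b'^2$ be the $\tE$-expectations of the squared Frobenius norms of
\[
\mH,\qquad\PU\mH,\qquad\QU\mH=\QU\X,\qquad\mH\PV,\qquad\mH\QV=\X\QV,
\]
respectively. Then $a^2+b^2=a'^2+b'^2=h^2$.

\paragraph{(The weighted error is smaller than the error).}
Consider the seminorm $|\Z|_W:=(\tE\sum_{(i,j)\in\cS}W_{ij}Z_{ij}^2)^{1/2}$.
Balance, applied to each column, gives $|\PU\mH|_W^2\le\frac{1-\gamma}2a^2$.
Testing the $i$-th constraint in Eq.~\eqref{eq:half} against the vector $\QU\bm e_i$ gives
\[
|\QU\X|_W^2=\sum_i\bm e_i^\top\QU\tE[\X\mDe_i\X^\top]\QU\bm e_i\le\tfrac12b^2 .
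\]
By the triangle and Cauchy--Schwarz inequalities, $|\mH|_W^2\le(1-\gamma/2)h^2$.
By Eq.~\eqref{eq:fit}, $|\mH|_W^2=\tE\langle\W\odot\mH,\mH\rangle$.
Since $\cN(\M)-\cN(\X)=\mH-\W\odot\mH$, we obtain
\begin{equation}\label{eq:key}
\frac\gamma2h^2\le\tE\langle\cN(\M),\mH\rangle-\tE\langle\cN(\X),\mH\rangle .
\end{equation}

\paragraph{(Bounding the term with $\cN(\X)$).}
Write $\langle\N_1,\mH\rangle=\langle\N_1\PV,\mH\PV\rangle+\langle\N_1,\X\QV\rangle$.
By Eq.~\eqref{eq:diag}, $\tE\|\N_1\PV\|_\F^2\le\tr(\mD_1\PV)\le\mu\tr\mD_1$.
Let $\mK$ be the first matrix in Eq.~\eqref{eq:block}.
The Cauchy--Schwarz inequality for the form $\tr(\mA^\top\mK\mB)$, with $\mA^\top=(\QV,\mO)$ and $\mB^\top=(\mO,\mI)$, gives $|\tE\langle\N_1,\X\QV\rangle|\le b'\sqrt{\tr\mR_1}$.
Together with the transposed argument,
\[
|\tE\langle\N_1,\mH\rangle|\le a'\sqrt{\mu\tr\mD_1}+b'\sqrt{\tr\mR_1},\qquad
|\tE\langle\N_2,\mH\rangle|\le a\sqrt{\mu\tr\mD_2}+b\sqrt{\tr\mR_2}.
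\]
Hence $|\tE\langle\cN(\X),\mH\rangle|\le h\sqrt{2t}$.

\paragraph{(Bounding the term with $\cN(\M)$).}
This time write
\[
\tE\langle\N_1^*,\mH\rangle=\tE\langle\PU\N_1^*,\PU\mH\rangle+\langle\N_1^*,\QU\tE\X\rangle .
\]
Let $\mA:=(\tE[\X\X^\top])^{1/2}$.
By Eq.~\eqref{eq:inc} and Jensen's inequality, each column $\bm x$ of $\tE\X$ satisfies $\bm x\bm x^\top\preceq\mu\mA^2$.
So $\tE\X=\mA\mB$ for a matrix $\mB$ whose columns have squared norm at most $\mu$.
Since $\|\QU\mA\|_\F=b$ and the diagonal of $\mB^\top\mB$ is bounded by $\mu$,
\[
|\langle\N_1^*,\QU\tE\X\rangle|=|\langle\N_1^*\mB^\top,\QU\mA\rangle|\le b\sqrt\mu\,\|\N_1^*\|_\Gr .
\]
Together with the transposed argument,
\[
|\tE\langle\cN(\M),\mH\rangle|\le a\|\PU\N_1^*\|_\F+b\sqrt\mu\|\N_1^*\|_\Gr+a'\|\N_2^*\PV\|_\F+b'\sqrt\mu\|\N_2^{*\top}\|_\Gr\le h\sqrt{2t^*}.
\]

\paragraph{(Finishing the proof).}
By Eq.~\eqref{eq:key}, every feasible point with $t\le t^*$ has $h^2\le32t^*/\gamma^2$.
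Such a point also has $\tE\|\N_1\|_\F^2\le t^*/\mu$, and its matrices $\mD_1,\mD_2,\mR_1,\mR_2$ are positive semidefinite with bounded trace.
These points therefore form a nonempty compact convex subset of the domain of the semidefinite program.
So the minimum is attained, and an optimal mean of least norm exists.
Finally, $\|\tE\X-\M\|_\F\le h$.
\end{proof}

If $p=1$, then $\mJ$ is balanced and $\cN(\M)=\mO$, so Lemma~\ref{lem:main} proves Theorem~\ref{thm:main}.
From now on $p<1$. By Eq.~\eqref{eq:rate},
\begin{equation}\label{eq:q}
q\ge\frac p{2L}\ge\frac{11000\,\mu}{\gamma^2}.
\end{equation}

\subsection{Concentration properties}
We use the following published results.
\begin{itemize}
\item \emph{Little Grothendieck inequality} \citep{Nesterov}. For every real matrix, $\|\N\|_\Gr^2\le\frac\pi2\max_{\bm s}\|\N\bm s\|^2$, where $\bm s$ ranges over vectors with entries $\pm1$.
\item \emph{Contraction} \citep[Theorem~4.12]{LT}. For independent uniform signs $\varepsilon_j$ and a bounded set $\mathcal T$ of vectors,
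$\E\sup_{\bm t\in\mathcal T}(\sum_j\varepsilon_j|t_j|)^2\le4\,\E\sup_{\bm t\in\mathcal T}(\sum_j\varepsilon_jt_j)^2$.
\item \emph{Matrix Bernstein and Chernoff inequalities} \citep[Theorems~1.4 and~1.1]{Tropp}. Let $\Z_k$ be independent symmetric $d\times d$ matrices with $\lambda_{\max}(\Z_k)\le R$.
If $\E\Z_k=\mO$ and $\|\sum_k\E\Z_k^2\|_\op\le\sigma^2$, then $\Prob\{\lambda_{\max}(\sum_k\Z_k)\ge s\}\le d\exp(-s^2/(2\sigma^2+2Rs/3))$.
If instead $\Z_k\succeq\mO$ and $\sum_k\E\Z_k\succeq m\mI$, then $\Prob\{\lambda_{\min}(\sum_k\Z_k)\le m/2\}\le d\exp(-m/(8R))$.
\end{itemize}

The next bound has no logarithm and makes no assumption on the shape of $\Z$.
This is why we only need to track the Frobenius error of the iterates.

\begin{lemma}[Noise of one batch]\label{lem:noise}
For every fixed $\Z\in\R^{n_1\times n_2}$ and every $l$, we have $\E\|\mXi_l\odot\Z\|_\star^2\le80\mu\|\Z\|_\F^2/q$.
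\end{lemma}
\begin{proof}
The entries of $\mXi_l$ are independent and centered, with variance at most $1/q$.
Let $r_i:=\sum_jZ_{ij}^2$ and $c_j:=\sum_iZ_{ij}^2$; zero rows and columns are omitted from the sums below.
Put $Z'_{ij}:=Z_{ij}\one\{r_i\le c_j\}$, $\N_1:=\mXi_l\odot\Z'$, and $\N_2:=\mXi_l\odot(\Z-\Z')$. The leverage bound gives
\begin{equation}\label{eq:easy}
\E\|\PU\N_1\|_\F^2+\E\|\N_2\PV\|_\F^2\le\frac\mu q\bigl(\|\Z'\|_\F^2+\|\Z-\Z'\|_\F^2\bigr)=\frac\mu q\|\Z\|_\F^2 .
\end{equation}
Let $\bm n_j$ be the columns of $\N_1$, which are independent. Then
\[
\Phi:=\max_{\bm s\in\{\pm1\}^{n_2}}\|\N_1\bm s\|=\sup_{\|\bm x\|\le1}\sum_j|\langle\bm x,\bm n_j\rangle| .
\]
The definition of $\Z'$ gives $\sum_j(Z'_{ij})^2/c_j\le\sum_jZ_{ij}^2/r_i=1$ for each $i$. So, for $\|\bm x\|\le1$,
\[
\sum_j\E|\langle\bm x,\bm n_j\rangle|\le\sum_j\Bigl(\frac1q\sum_ix_i^2(Z'_{ij})^2\Bigr)^{1/2}
\le\Bigl(\frac1q\sum_jc_j\Bigr)^{1/2}\Bigl(\sum_ix_i^2\sum_j\frac{(Z'_{ij})^2}{c_j}\Bigr)^{1/2}\le\frac{\|\Z\|_\F}{\sqrt q}.
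\]
Symmetrization with an independent copy, followed by contraction, gives
\[
\E\sup_{\|\bm x\|\le1}\Bigl(\sum_j\bigl(|\langle\bm x,\bm n_j\rangle|-\E|\langle\bm x,\bm n_j\rangle|\bigr)\Bigr)^2
\le4\,\E\sup_{\|\bm x\|\le1}\Bigl(\sum_j\varepsilon_j|\langle\bm x,\bm n_j\rangle|\Bigr)^2
\le16\,\E\Bigl\|\sum_j\varepsilon_j\bm n_j\Bigr\|^2 ,
\]
and the right side is at most $16\|\Z\|_\F^2/q$.
By Minkowski's inequality, $\E\Phi^2\le25\|\Z\|_\F^2/q$, and therefore $\E\|\N_1\|_\Gr^2\le\frac{25\pi}2\|\Z\|_\F^2/q$.
The matrix $\Z-\Z'$ is supported where $c_j<r_i$, so the transposed argument gives the same bound for $\N_2^\top$.
Add Eq.~\eqref{eq:easy} and use $25\pi+1\le80$.
\end{proof}

\begin{lemma}[The good event]\label{lem:good}
There is an event $\cG$, determined by the batches, with $\Prob(\cG)\ge1-2n^22^{-L}$, on which $\W_A$ is balanced for all $|A|>L$, $\|\M\|_\F\le n\|\Proj_{\Omega\cap\cB}\M\|_\F$, and
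\begin{equation}\label{eq:inj}
\|\mH\|_\F\le n\|\PTT\mH\|_\F\qquad\text{whenever }\Proj_{\Omega\cap\cB}\mH=\mO .
\end{equation}
\end{lemma}
\begin{proof}
Fix $A$ and $j$. Since $(1-\gamma)/2=\theta+\gamma/2$, balance can fail in column $j$ only if
$\sum_{l\in A}\sum_{i:(i,j)\in\cS}(\mXi_l)_{ij}\bm u_i\bm u_i^\top$ has an eigenvalue above $s=\gamma|A|/2$.
Apply the Bernstein inequality with $R=\mu/q$ and $\sigma^2=|A|\mu/q$.
By Eq.~\eqref{eq:q}, the probability is at most $r\exp(-\gamma^2q|A|/(10\mu))\le re^{-1100L}$.
Rows are treated in the same way.
A union bound over at most $4^L$ sets and $n$ rows and columns gives a failure probability of at most $n^22^{-L}$.

Next, $\PT\Proj_{\Omega\cap\cB}\PT$ is a sum of independent positive semidefinite operators on $T$, each of norm at most $\max_{i,j}\|\PT(\bm e_i\bm f_j^\top)\|_\F^2\le2\mu$.
By Prop.~\ref{prop:compare}, its mean is at least $p(1-2\theta)=2\gamma p$ times the identity of $T$.
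By the Chernoff inequality, its least eigenvalue exceeds $\gamma p$, except with probability $n^2\exp(-\gamma p/(8\mu))\le n^22^{-L}$.
We have $\gamma p\ge\mu\ge1/n$, by Eq.~\eqref{eq:q} and $\sum_i\|\bm u_i\|^2=r$.
So $\|\Z\|_\F^2\le n\|\Proj_{\Omega\cap\cB}\Z\|_\F^2$ for all $\Z\in T$, and in particular for $\Z=\M$.
If $\mH$ vanishes on $\Omega\cap\cB$, then $\PT\mH=-\PTT\mH$ on that set.
Hence $\|\mH\|_\F^2\le(n+1)\|\PTT\mH\|_\F^2$, and $n+1\le n^2$.
\end{proof}

\subsection{The recursion contracts}
\begin{lemma}\label{lem:refine}
For every fixed $\X^0$, we have $\E[\one_\cG\|\Refine(\X^0)-\M\|_\F^2]\le4^{-L}\|\X^0-\M\|_\F^2$.
\end{lemma}
\begin{proof}
Let $\cG_A$ be the event that $\W_{A'}$ is balanced for all $A'\subseteq A$ with $|A'|>L$.
By induction, $\X_A$ is a function of the batches $(\Omega_l)_{l\in A}$ only, and the same holds for $\cG_A$.
Put $\epsilon_A:=\E[\one_{\cG_A}\|\X_A-\M\|_\F^2]$.

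For $|A|>L$, the program that defines $\X_A$ has
\[
\cN(\M)=\frac1{|A|}\sum_{l\in A}\mXi_l\odot(\M-\X_{A\setminus\{l\}}).
\]
Use Lemma~\ref{lem:main}, the convexity of $\|\cdot\|_\star^2$, and $\cG_A\subseteq\cG_{A\setminus\{l\}}$.
Then apply Lemma~\ref{lem:noise} to the $l$-th term, conditionally on the batches other than $\Omega_l$. This gives
\[
\epsilon_A\le\frac{32}{\gamma^2|A|}\sum_{l\in A}\E\bigl[\one_{\cG_{A\setminus\{l\}}}\|\mXi_l\odot(\M-\X_{A\setminus\{l\}})\|_\star^2\bigr]
\le\frac{2560\mu}{\gamma^2q}\max_{l\in A}\epsilon_{A\setminus\{l\}}\le\frac14\max_{l\in A}\epsilon_{A\setminus\{l\}} .
\]
Iterate from $|A|=2L$ down to $|A|=L$, and note that $\cG\subseteq\cG_{[2L]}$.
\end{proof}

\subsection{The tilted program}
Let $\lambda:=12n^3$. Call $\delta$ \emph{critical} if $\M$ has a singular value in $[\delta/\lambda,\lambda\delta]$.

\begin{lemma}\label{lem:tilt}
Assume Eq.~\eqref{eq:inj}, and suppose that a round of Algorithm~\ref{alg:main} starts with $\|\X-\M\|_\F\le\delta$. Then $\Y$ exists and the following hold.
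\begin{enumerate}
\item[(i)] $\|\Y-\M\|_\F\le\tau$.
\item[(ii)] If $\delta$ is not critical, then $\tau\le\lambda\sigma/2<\delta/2$, where $\sigma:=\|\M_{\le\delta}\|_\op$.
\end{enumerate}
\end{lemma}
\begin{proof}
The feasible set is compact and contains $\M$. The matrix $\mH:=\Y-\M$ vanishes on $\Omega\cap\cB$, and $\|\mH\|_\F\le2\delta$.

(i) Let $s:=4n\delta$, and let $\dagger$ denote the pseudo-inverse.
Since $\Y_{>s}=\Y(\Y_{>s})^\dagger\Y$, $\QU\Y=\QU\mH$, and $\Y\QV=\mH\QV$,
\[
\PTT\mH=\QU\Y\QV=\QU\mH(\Y_{>s})^\dagger\mH\QV+\QU\Y_{\le s}\QV .
\]
By Eq.~\eqref{eq:inj}, $\|\mH\|_\F\le n\|\mH\|_\F^2/s+n\|\Y_{\le s}\|_\F\le\frac12\|\mH\|_\F+\frac12\tau$.

(ii) Let $\M_1:=\M_{>\delta}$ have rank $k$, possibly zero, and let $\mE:=\sgn(\X_{>2\delta})$.
The nonzero singular values of $\M_1$ exceed $\lambda\delta$, and $\sigma<\delta/\lambda$.
By Weyl's inequality, $\X$ has no singular value in $[2\delta,(\lambda-1)\delta]$.
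Let $\phi$ be the odd function that is $0$ on $[0,2\delta]$, is $1$ on $[(\lambda-1)\delta,\infty)$, and is linear in between.
Applying $\phi$ to the singular values of $\X$ and $\M$ gives $\mE$ and $\sgn\M_1$.

For symmetric $\mA,\mB$ with orthonormal eigenpairs $(a_i,\bm x_i)$ and $(b_j,\bm y_j)$, we have
\[
\|\phi(\mA)-\phi(\mB)\|_\F^2=\sum_{i,j}(\phi(a_i)-\phi(b_j))^2\langle\bm x_i,\bm y_j\rangle^2\le\mathrm{Lip}(\phi)^2\|\mA-\mB\|_\F^2 .
\]
For the symmetric dilations of $\X$ and $\M$, this yields $\|\mE-\sgn\M_1\|_\F\le1/(\lambda-3)\le1/(2n)$.

The matrix $\sgn\M_1+\sgn(\PTT\mH)$ has operator norm at most one. Pair it with $\Y=\M+\mH$, and then use the optimality of $\Y$:
\[
\|\M_1\|_\trn+\langle\sgn\M_1,\mH\rangle+\|\PTT\mH\|_\trn\le\|\Y\|_\trn\le\|\M\|_\trn+\langle\mE,\mH\rangle .
\]
Thus $\|\PTT\mH\|_\F\le n\sigma+\|\mH\|_\F/(2n)$, and Eq.~\eqref{eq:inj} gives $\|\mH\|_\F\le2n^2\sigma$.
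The $k$ largest singular values of $\Y$ exceed $(\lambda-2)\delta>s$. By the Eckart--Young theorem,
\[
\|\Y_{\le s}\|_\F\le\|\Y-\M_1\|_\F\le2n^2\sigma+n\sigma\le3n^2\sigma .
\]
So $\tau\le6n^3\sigma=\lambda\sigma/2$.
\end{proof}

\subsection{Completing the proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The radius $\delta$ is always an integer power of two, and it at least halves in each round that does not return. So each value occurs at most once.

\paragraph{(Reusing the batches).}
Fix a power of two $\delta$. Let $\mathcal F_\delta$ be the event that $\cG$ holds, that some round starts from $(\X,\delta)$ with $\|\X-\M\|_\F\le\delta$, and that this round calls $\Refine$ and obtains an error above $\delta/2$.
Define a function of the batches by
\[
\psi_\delta:=\Prob_{\mGa}\bigl\{\|\Refine(\M+\delta\mGa)-\M\|_\F>\delta/2\bigr\}.
\]
The starting matrix $\M+\delta\mGa$ is independent of the batches.
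So Lemma~\ref{lem:refine} and Markov's inequality give $\E[\one_\cG\psi_\delta]\le4^{1-L}n_1n_2\le4^{-L}n^2$.

Now condition on the batches and on all earlier rounds, which fixes $\X$.
The density of $\X+\delta\mGa$ with respect to the law of $\M+\delta\mGa$ has second moment $\exp(\|\X-\M\|_\F^2/\delta^2)\le e$.
By the Cauchy--Schwarz inequality, the conditional probability of an error above $\delta/2$ is at most $\sqrt{e\psi_\delta}$. Hence
\[
\Prob(\mathcal F_\delta)\le\E\bigl[\one_\cG\sqrt{e\psi_\delta}\bigr]\le2n2^{-L}.
\]
The critical powers of two are determined by $\M$. As $r\le n/2$, there are at most $r(2\log_2\lambda+1)\le8n^2$ of them.
Therefore $\cG$ holds, and $\mathcal F_\delta$ occurs for no critical $\delta$, except with probability at most
\[
(2n^2+16n^3)2^{-L}\le17n^3\,n^{-\beta-8}\le n^{-\beta}.
\]
We work on this event.

\paragraph{(Correctness).}
We claim that every round starts with $\|\X-\M\|_\F\le\delta$.
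This holds at first by Lemma~\ref{lem:good}.
The update for $\tau\le\delta/2$ preserves it by Lemma~\ref{lem:tilt}(i).
If $\tau>\delta/2$, then $\delta$ is critical by Lemma~\ref{lem:tilt}(ii), and the update preserves it because $\mathcal F_\delta$ does not occur.
By Lemma~\ref{lem:tilt}(i), a returned matrix equals $\M$.

\paragraph{(Termination).}
Let $k(\delta)$ be the number of singular values of $\M$ that are at least $\delta/\lambda$. It never decreases during the run, and it is at most $r$.
Consider a round with noncritical $\delta$ that does not return.
By Lemma~\ref{lem:tilt}(ii), the next radius is $\lceil\tau\rceil_2<2\tau\le\lambda\sigma$, where $\sigma<\delta/\lambda$ is a singular value of $\M$. So $k(\delta)$ increases.
There are thus at most $r+1$ noncritical rounds, and at most $8n^2+r+1\le9n^2$ rounds in all.
Each round solves at most $4^L+1=n^{O(\beta)}$ semidefinite programs.

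The last assertion of the theorem follows from $\theta\le\nuB$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:half} and~\ref{thm:trace}}\label{app:lower}

\subsection{Preliminary}
Both constructions are convolution matrices.
Let $G$ be a finite abelian group with its uniform probability measure, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to complex $L^2(G)$.
Expand functions in characters as $f=\sum_\chi\hat f(\chi)\chi$.

\begin{lemma}\label{lem:group}
Let $f:G\to\R$ be nonzero, $M_{xx'}:=f(x-x')$, $\Lambda:=\{\chi:\hat f(\chi)\ne0\}$, and $E:=\{f\ge C\}$.
Then $\M$ has rank $|\Lambda|$, coherence $\mu_0=1$, and trace-norm $|G|\sum_\chi|\hat f(\chi)|$.
Moreover, there are a character $\eta$ and $g_1,g_2\in\spn\Lambda$ such that $g:=g_1+\eta g_2$ satisfies
\[
\|g\|^2=\|g_1\|^2+\|g_2\|^2=1,\qquad\nuB=\|\one_Eg\|^2 .
\]
\end{lemma}
\begin{proof}
The first three claims follow from $M_{xx'}=\sum_\chi\hat f(\chi)\chi(x)\overline{\chi(x')}$ and $|\chi|=1$.
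The complexification of $T$ is spanned by the matrices $\chi(x)\overline{\chi'(x')}$ with $\chi\in\Lambda$ or $\chi'\in\Lambda$.
With $\eta=\chi\overline{\chi'}$, such a matrix equals $\chi(x-x')\eta(x')$.
So this space is the direct sum, over $\eta$, of the spaces $\{g(x-x')\eta(x'):g\in\spn(\Lambda\cup\eta\Lambda)\}$.
The operator $\Proj_\cS$ replaces $g$ by $\one_Eg$, and terms with different $\eta$ are orthogonal both before and after this replacement.
Hence the maximum that defines $\nuB$ is attained within one summand.
Split a unit maximizer $g$ into its parts on $\Lambda$ and on $\eta\Lambda\setminus\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:half}}
\paragraph{(A contraction on $\mathbb Z_{14}$).}
The function $c_0(z):=\cos(\pi z/7)$ has no zero on $\mathbb Z_{14}$.
Its sign $s_0$ is $1$ at seven consecutive points and $-1$ at the other seven.
Let $\mathcal L:=\spn\{1,e^{\mathrm i\pi z/7},e^{-\mathrm i\pi z/7}\}$.
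For a character $\eta$ of $\mathbb Z_{14}$, compress multiplication by $s_0\eta$ to $\mathcal L$, and let $\rho$ be the largest norm of these $14$ operators.

We claim that $\rho<1$. Otherwise there are $\eta$ and nonzero $g,g'\in\mathcal L$ with $g'=s_0\eta g$.
Each of $g'-\eta g$ and $g'+\eta g$ is then a combination of at most six characters that vanishes at seven consecutive points.
By the Vandermonde determinant, both vanish identically. This gives $g=0$, a contradiction.

\paragraph{(The two matrices).}
Choose $m\ge1$ with $\rho^m\le\epsilon$. Let $G:=\mathbb Z_{14}^m\times\mathbb Z_{14}^m\times\mathbb Z_k$, where $k$ is arbitrary.
On $\mathbb Z_{14}^m$ put $c(z):=\prod_ac_0(z_a)$ and $s(z):=\prod_as_0(z_a)$. Fix $K$ with $K\min c^2>1$, and define
\[
f(y,z,w):=C+Kc(y)c(z)+s(y),\qquad f'(y,z,w):=C+Kc(y)c(z)-s(z).
\]
Let $\varsigma:=s(y)s(z)$. Where $\varsigma=1$, the values of $f$ and $f'$ differ and both exceed $C$. Where $\varsigma=-1$, they are equal and lie below $C$.
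So the convolution matrices $\M,\M'$ are distinct and $\Clip(\M)=\Clip(\M')$.
With $e:=(7,0,\dots,0)$ we have $f'(y,z,w)=f(z+e,y+e,w)$.
Hence $\M'$ arises from $\M$ by permuting rows and columns, and it has the same rank, $\mu_0$, and $\nuB$.
The rank does not depend on $k$.

\paragraph{(Bounding $\nuB$).}
For fixed $(y,w)$, the function $f$ lies in $\mathcal L^{\otimes m}$ as a function of $z$.
The same is true of every element of $\spn\Lambda$, which is the span of the translates of $f$.
For a character $\eta$ of $G$ and fixed $(y,w)$, the compression of multiplication by $\varsigma\eta$ to $\mathcal L^{\otimes m}$ is a unimodular scalar times a tensor product of $m$ operators of norm at most $\rho$.
Averaging over $(y,w)$ and using the Cauchy--Schwarz inequality,
\[
|\langle\varsigma\eta g',g''\rangle|\le\rho^m\|g'\|\|g''\|\qquad(g',g''\in\spn\Lambda).
\]
For the function $g$ of Lemma~\ref{lem:group}, this gives $|\langle\varsigma g,g\rangle|\le\rho^m(\|g_1\|+\|g_2\|)^2\le2\rho^m$.
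Since $\one_E=(1+\varsigma)/2$, we conclude that $\nuB\le1/2+\rho^m$. \qed

\subsection{Proof of Theorem~\ref{thm:trace}}
We work on $\mathbb Z_4^m$, whose characters are $x\mapsto\mathrm i^{\omega\cdot x}$ for $\omega\in\mathbb Z_4^m$.
Let $E:=\{0,1\}^m$ and $m\ge2$.
Let $\Lambda_1$ consist of the frequencies with at least $0.55m$ odd coordinates, and $\Lambda_0$ of those with at most one nonzero coordinate. These two sets are disjoint.

\paragraph{(Little energy lies on $E$).}
For $b\in\{0,1\}^m$, the orthogonal projection onto the frequencies $\omega\equiv b\pmod2$ is
\[
g\mapsto2^{-m}\sum_{d\in\{0,1\}^m}(-1)^{b\cdot d}g(\cdot+2d).
\]
If $g$ is supported on $E$, the translates in this sum have disjoint supports, so the projection has squared norm $2^{-m}\|g\|^2$.
The projection of such a $g$ onto $\spn\Lambda_1$ therefore has squared norm $a_m\|g\|^2$, where $a_m:=\Prob\{\mathrm{Bin}(m,1/2)\ge0.55m\}\to0$.
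Taking adjoints, $\|\one_Eg\|^2\le a_m\|g\|^2$ for all $g\in\spn\Lambda_1$.
For $g\in\spn\Lambda_0$ we have $\max|g|^2\le(3m+1)\|g\|^2$, and $E$ has measure $2^{-m}$. Consequently
\begin{equation}\label{eq:small}
\|\one_Eg\|^2\le\epsilon_m\|g\|^2\quad\text{for }g\in\spn(\Lambda_0\cup\Lambda_1),\qquad\epsilon_m:=a_m+(3m+1)2^{-m}\to0 .
\end{equation}

\paragraph{(Most of the Fourier $\ell_1$-mass of $\one_E$ lies on $\Lambda_1$).}
Let $h:=\one_E$. Then $|\hat h(\omega)|$ is proportional to $\prod_a|1+\mathrm i^{\omega_a}|$, and the factor equals $2,\sqrt2,0,\sqrt2$ for $\omega_a=0,1,2,3$.
So the share of $\sum_\omega|\hat h(\omega)|$ that lies on $\Lambda_1$ is $\Prob\{\mathrm{Bin}(m,2-\sqrt2)\ge0.55m\}$.
It tends to one because $2-\sqrt2>0.58$.
Fix $m$ such that this share exceeds $1/2$ and $2\epsilon_m\le\epsilon$.

\paragraph{(The matrix).}
Let $h_1$ be the projection of $h$ onto $\spn\Lambda_1$. It is real because $\Lambda_1=-\Lambda_1$. Fix $K>2\max|h_1|$ and put
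\[
f_0(x):=C+K\bigl(\#\{a:x_a\in\{0,1\}\}-m+\tfrac12\bigr),\qquad f:=f_0-h_1 .
\]
Then $f_0\in\spn\Lambda_0$, $f>C$ on $E$, and $f<C$ off $E$.
Regard all these functions as functions on $G:=\mathbb Z_4^m\times\mathbb Z_k$ that ignore the last coordinate, and let $\M$ and $\M'$ be the convolution matrices of $f$ and $f+h$.
By Lemma~\ref{lem:group} and Eq.~\eqref{eq:small}, the rank of $\M$ does not depend on $k$, its coherence is one, and $\nuB\le\epsilon_m(\|g_1\|+\|g_2\|)^2\le2\epsilon_m\le\epsilon$.

We have $\Clip(\M')=\Clip(\M)$, so $\M'$ is feasible in Eq.~\eqref{eq:tr} for every $\Omega$. Finally,
\[
\frac{\|\M'\|_\trn}{|G|}\le\sum_\omega|\hat f_0(\omega)|+\sum_{\omega\notin\Lambda_1}|\hat h(\omega)|
<\sum_\omega|\hat f_0(\omega)|+\sum_{\omega\in\Lambda_1}|\hat h(\omega)|=\frac{\|\M\|_\trn}{|G|},
\]
where the equality uses $\Lambda_0\cap\Lambda_1=\emptyset$. So $\M$ is not a minimizer. \qed

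\end{document}
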